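\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\def\A{\mathcal{A}}
\def\V{\mathcal{V}}
\def\S{\mathcal{S}}
\def\pto{\stackrel{p}{\to}}

\begin{document}

\title{On the sharp moment conditions for the ordering-robustness of partition-based PCA under the high-dimensional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-PCA (PPCA), harmonic-mean PCA (HM-PCA) and the $\phi$-PCA family split the sample and aggregate the subsample covariance matrices, so that outliers are less likely to be ranked ahead of the signal. We determine how heavy a tail these methods can bear when $p/n\to c$ and there is one bounded spiked eigenvalue $\lambda$. For each aggregation function $\phi$ and each number $m$ of subsamples, we compute an integer $k$ with the following property: apart from explicit boundary cases, a detectable signal is ranked first if and only if the entries satisfy $t^{2+2/k}P(|\xi|>t)\to0$. PPCA and the unbounded $\phi$ need the same fourth-moment tail condition as PCA. No monotone $\phi$ has $k>\lceil(\lambda-1)/c\rceil+1$, for any fixed $m$. HM-PCA with $m\to\infty$ attains this bound, and its eigenvector is as accurate as that of PCA on Gaussian data. A redescending $\phi$ escapes the bound.
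\end{abstract}

\section{Introduction}

Let $X\in\mathbb{R}^p$ have mean zero and covariance matrix $\Sigma$, with leading eigenvector $\gamma$. Principal component analysis (PCA) estimates $\gamma$ by the leading eigenvector of the sample covariance matrix. One large observation is enough to put a spurious direction ahead of $\gamma$.

Building on Yata and Aoshima (2010), Hung and Huang (2023) proposed product-PCA (PPCA) as a remedy. It splits the sample into two halves and uses the singular vectors of $\widehat S_1^{1/2}\widehat S_2^{1/2}$, where $\widehat S_l$ is the covariance matrix of the $l$th subsample. Hung, Jou, Huang and Eguchi (2025) introduced $\phi$-PCA, which uses $m$ subsamples. It estimates $\gamma$ by a unit leading eigenvector $\widehat\gamma$ of
\begin{equation}\label{A}
\widehat A=\sum_{l=1}^m\phi(\widehat S_l).
\end{equation}
(They also apply $\phi^{-1}$ to $\widehat A/m$. For increasing $\phi$ this changes neither the eigenvectors nor their order.) The choice $\phi(x)=x$ gives PCA. With a ridge $\epsilon>0$, the choice $\log(x+\epsilon)$ gives geometric-mean PCA (GM-PCA), and $x/(x+\epsilon)$, an affine function of $(x+\epsilon)^{-1}$, gives harmonic-mean PCA (HM-PCA). For fixed $p$, these methods are as efficient as PCA and preserve the order of the eigenvalues better. This property is called efficiency-loss free ordering-robustness.

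Hung, Yeh and Huang (2024) took up the harder regime in which $p/n\to c$ and the spikes are bounded. Assuming four moments, they found the eigenvalue limits of PPCA and showed that its detection threshold exceeds that of PCA. Their robustness comparison is made on contaminated population matrices. It is illustrated by simulations with $t_{2.5}$ entries, which their theorems do not cover. Similarly, Hung et al.\ (2025) show at the population level that HM-PCA can resist arbitrarily large outliers confined to one subsample. These works leave open whether the estimators actually rank the signal first on high-dimensional heavy-tailed data, which aggregation does so best, and what it costs in efficiency.

This article answers these questions for the simple spiked model with one spike $\lambda$. We give a necessary and sufficient tail condition for each $(\phi,m)$, apart from boundary cases, and then optimize it. For entries with tail index $\alpha>2$, the outcome is the threshold
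\begin{equation}\label{lalpha}
\lambda_\alpha=1+\max\Big\{\sqrt c,\ c\Big(\Big\lfloor\frac{2}{\alpha-2}\Big\rfloor-1\Big)\Big\}.
\end{equation}
Above $\lambda_\alpha$, HM-PCA with $m\to\infty$ is as accurate as PCA would be on Gaussian data. Between $1+\sqrt c$ and $\lambda_\alpha$, every monotone $\phi$-PCA with fixed $m$ that separates the signal on Gaussian data misorders it on the heavy-tailed data.

The closest random matrix result is that of Li, Lin, Liu, Xie and Zhao (2026). They found a staircase of tail conditions for the extreme eigenvalues of sample correlation matrices, caused by several large entries meeting in one coordinate. The same mechanism operates here, and their matrix is essentially HM-PCA with $m=n$ and no spike. Our results concern general $\phi$ and $m$, the signal eigenvector, and optimality within the family. The breakdown of PCA below four moments is described by Auffinger, Ben Arous and P\'ech\'e (2009) and, at the boundary, by Han (2024). Harmonic means of light-tailed covariance matrices were studied by Lodhia (2021) and Lodhia, Levin and Levina (2022). Cen, Yan and Cho (2026) study the robustness of averaged block projectors in factor models.

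The proofs borrow several ideas. We resample the large entries as in Aggarwal (2019) and, as in Han (2024), apply the universality theorem of Brailovskaya and van Handel (2024) to the remainder. Outliers are located by subordination, as in Belinschi et al.\ (2017). The scalar form of Lemma~\ref{lem.gauss} below is the conditionally free convolution of Bo\.zejko, Leinert and Speicher (1996); see also C\'ebron, Dahlqvist and Gabriel (2022). We need it in operator norm, for a growing number of perturbations of unbounded size.

Section 2 gives the tail conditions. Section 3 treats optimality and efficiency, and Section 4 is a discussion. The proofs are in the Appendix.

\section{Asymptotic Properties of $\phi$-PCA}

The $n$ observations are independent copies of $X$, and $\widehat S_l$ is the average of $X_iX_i^\top$ over the $l$th subsample. We use the following conditions.
\begin{itemize}
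\item[(C1)] $X=\Sigma^{1/2}Z$, where the entries of $Z$ are independent copies of a fixed variable $\xi$ with $E\xi=0$ and $E\xi^2=1$.
\item[(C2)] $p/n\to c\in(0,\infty)$.
\item[(C3)] $\Sigma=I+\theta\gamma\gamma^\top$, where $\gamma$ is any deterministic unit vector and $\lambda=1+\theta>1$ is fixed.
\end{itemize}
For an integer $k\ge1$, consider the tail condition
\[
(T_k)\qquad\qquad \lim_{t\to\infty}t^{2+2/k}P(|\xi|>t)=0.
\]
It weakens as $k$ grows, and $(T_1)$ is slightly weaker than a finite fourth moment. We say that $\xi$ has \emph{tail index} $\alpha$ if $t^\alpha P(|\xi|>t)$ has a finite positive limit. An estimator $\widehat\gamma$ \emph{misorders} if
\[
\limsup_{n\to\infty}P(|\gamma^\top\widehat\gamma|<\eta)>0\quad\text{for every }\eta>0 .
\]

Write $\S(\mu)$ for the support of a measure $\mu$. Let $F_y$ be the Mar\v{c}enko--Pastur law with ratio $y$ and mean one, and put $b_y=(1+\sqrt y)^2$ and $\psi_y(d)=d\{1+y/(d-1)\}$. The benchmark is PCA on Gaussian data. When $\theta>\sqrt c$, its leading eigenvalue tends to $\psi_c(\lambda)$, and its squared overlap with $\gamma$ tends to
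\[
\varrho_{\rm pca}=\frac{\theta^2-c}{\theta(\theta+c)}
\]
(Baik and Silverstein, 2006; Paul, 2007).

\subsection{The case of fixed $m$}

Fix $m\ge2$, let $n$ run over the multiples of $m$, and use subsamples of equal size. Their aspect ratio is $y=mc$. Call $\phi$ \emph{admissible} if it is continuous on $[0,\infty)$ and either has a finite limit at infinity, or tends to $+\infty$ with $\phi(x)=O(x)$. Monotonicity is not required.

Let $\mu_1=F_y$. For $d>1$, define
\begin{equation}\label{mu}
\mu_d(dx)=L_d(x)F_y(dx)+w_d\,\delta_{\psi_y(d)}(dx),
\end{equation}
where
\[
L_d(x)=\frac{y}{d-1+y-(1-1/d)x},\qquad w_d=\frac{\{(d-1)^2-y\}_+}{(d-1)(d-1+y)} .
\]
This is the limiting spectral measure of one subsample covariance matrix in a direction of variance $d$ (Noiry, 2021). For $\omega>\max_{\S(F_y)}\phi$, put
\[
a_d(\omega)=\int\frac{\mu_d(dx)}{\{\omega-\phi(x)\}_+}\in(0,\infty],\qquad
s_d(\omega)=1-\frac{a_1(\omega)}{a_d(\omega)},
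\]
\[
z(\omega)=m\omega-\frac{m-1}{a_1(\omega)},\qquad
R(\omega)=\frac{1-m\,s_\lambda(\omega)}{a_1(\omega)} .
\]
The condition for $\lambda$ to be a distant spike of $\phi$-PCA on Gaussian data is the following.
\begin{itemize}
\item[(D)] There is $\omega_*>\max_{\S(\mu_\lambda)}\phi$ with $m\,s_\lambda(\omega_*)=1$ and $z'(\omega_*)>0$.
\end{itemize}
By the Cauchy--Schwarz inequality, $z$ is convex and $R'\ge z'$ on this range. Hence $\omega_*$ is unique. Put
\[
z_*=z(\omega_*),\qquad \varrho=z'(\omega_*)/R'(\omega_*)\in(0,1].
\]
Let $\phi^*$ be the supremum of $\phi$ over $\S(F_y)\cup[b_y,\infty)$. The \emph{tolerance} of the method is
\begin{equation}\label{K}
K=\frac{1}{\sup_{d\ge1}s_d(\omega_*)}\quad\text{if }\omega_*\ge\phi^*,\qquad K=0\quad\text{if }\omega_*<\phi^*.
\end{equation}
Since $s_\lambda(\omega_*)=1/m$, we always have $K\le m$.

\begin{thm}\label{thm.main}
Assume (C1)--(C3). Let $m\ge2$ be fixed, and let $\phi$ be admissible and satisfy (D). Put $j=\max\{\lceil K\rceil,1\}$ and $k=\lfloor K\rfloor+1$.
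\begin{enumerate}
\item[(a)] Suppose that $(T_j)$ holds. Then the largest eigenvalue of $\widehat A$ converges in probability to $z_*$. With probability tending to one, it is separated from the other eigenvalues by a fixed gap. Moreover, $(\gamma^\top\widehat\gamma)^2\pto\varrho$.
\item[(b)] Suppose that $K<m$ and $(T_k)$ fails. Then $\widehat\gamma$ misorders. If $\xi$ has tail index $\alpha<2+2/k$, then $\gamma^\top\widehat\gamma\pto0$.
\end{enumerate}
In particular, unless $K$ is a positive integer, $(\gamma^\top\widehat\gamma)^2\pto\varrho$ if and only if $(T_k)$ holds.
\end{thm}

The theorem can be read as follows. An entry of size $\{(d-1)n/m\}^{1/2}$ makes its coordinate look, within one subsample, like a spike of size $d$. This gives the coordinate the score $s_d(\omega_*)$. Scores add over the subsamples, and the signal has total score one. A coordinate therefore needs large entries in more than $K$ subsamples to overtake the signal. Condition $(T_k)$ says that no coordinate has $k$ large entries.

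For unbounded $\phi$ we have $K=0$, so PCA and GM-PCA both require $(T_1)$. PPCA is not of the form (\ref{A}), but it has the same limitation.

\begin{prop}\label{prop.ppca}
Assume (C1)--(C3). If $(T_1)$ fails, then both leading singular vectors of $\widehat S_1^{1/2}\widehat S_2^{1/2}$ misorder. If $\xi$ has tail index $\alpha<4$, their inner products with $\gamma$ converge to zero in probability.
\end{prop}

An explicit example with bounded $\phi$ is HM-PCA without a ridge, that is, $\phi(x)=-1/x$ with $mc<1$. The singularity at zero is harmless, because the spectra of the $\widehat S_l$ stay away from it. By (\ref{stieltjes}) in the Appendix, $1/a_d$ is affine in $1/d$. Hence $s_d(\omega_*)$ is proportional to $1-1/d$, and under (D),
\[
k=\lfloor m(1-1/\lambda)\rfloor+1 .
\]
With a vanishing contamination fraction, the population-level immunity condition of Hung et al.\ (2025) is $\lambda>m/(m-1)$. This is the condition $K>1$. By itself, it protects only against tail indices above $3$.

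\subsection{The case of diverging $m$}

Hung et al.\ (2025) recommend HM-PCA with $m=\lfloor\sqrt n\rfloor$. We allow any $m\to\infty$ with $m\le n$, and subsample sizes that differ by at most one.

\begin{thm}\label{thm.div}
Assume (C1)--(C3), $\theta>\sqrt c$, and $E|\xi|^{2+\eta}<\infty$ for some $\eta>0$. Let $\phi(x)=x/(x+\epsilon)$ with fixed $\epsilon>0$, and let $m\to\infty$. Then (a) and (b) of Theorem~\ref{thm.main} hold with
\[
K=1+\frac{\theta}{c},\qquad z_*=\frac{\psi_c(\lambda)}{c},\qquad \varrho=\varrho_{\rm pca}.
\]
\end{thm}

Thus HM-PCA keeps both the Gaussian detection threshold of PCA and its Gaussian accuracy. Since $K>1$, a finite third moment always suffices for this.

\section{Optimal Ordering-Robustness}

We now optimize over the aggregation function.

\begin{thm}\label{thm.opt}
Let $m\ge2$ be fixed.
\begin{enumerate}
\item[(a)] Every nondecreasing admissible $\phi$ that satisfies (D) has
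\[
K\le K_m:=\frac{m(\theta+c)}{\theta+mc}<\min\Big\{m,\ 1+\frac\theta c\Big\}.
\]
In particular, $k\le\lceil\theta/c\rceil+1$.
\item[(b)] Suppose that $(m-1)(mc-1)\theta^2>(\theta+mc)^2$. Then HM-PCA satisfies (D) for all small $\epsilon$, and its tolerance tends to $K_m$ as $\epsilon\to0$.
\end{enumerate}
\end{thm}

If $\theta>\sqrt c$, the condition in (b) holds for all large $m$. Also $K_m\to1+\theta/c$, which is the tolerance in Theorem~\ref{thm.div}. Under tail index $\alpha$, condition $(T_k)$ holds exactly when $k>2/(\alpha-2)$. Theorems~\ref{thm.main}--\ref{thm.opt} therefore give the threshold (\ref{lalpha}).

\begin{cor}
Assume (C1)--(C3), and let $\xi$ have tail index $\alpha>2$.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_\alpha$, then HM-PCA with $m\to\infty$ satisfies $(\gamma^\top\widehat\gamma)^2\pto\varrho_{\rm pca}$.
\item[(b)] If $1+\sqrt c<\lambda<\lambda_\alpha$, then HM-PCA with $m\to\infty$ misorders. So does $\phi$-PCA for every fixed $m\ge2$ and every nondecreasing admissible $\phi$ that satisfies (D).
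\end{enumerate}
\end{cor}

For fixed $p$, the asymptotic efficiency of $\phi$-PCA does not depend on $\phi$. This is no longer true when $p/n\to c$.

\begin{thm}\label{thm.eff}
Let $m\ge2$ be fixed and $\theta>\sqrt c$, and let $\phi$ be admissible and satisfy (D). Then $\varrho\le\varrho_{\rm pca}$. Equality holds if and only if $\phi$ agrees on $\S(\mu_\lambda)$ with an increasing affine function.
\end{thm}

Full efficiency leaves $\phi$ free outside $\S(\mu_\lambda)$. Using this freedom shows that the bound in Theorem~\ref{thm.opt} is caused by monotonicity.

\begin{prop}\label{prop.redesc}
Let $\theta>\sqrt c$ and $\max\{\lambda,1+\sqrt{mc}\}<\Lambda<1+m\theta$. Let $\phi$ be continuous with $0\le\phi(x)\le x$. Suppose that $\phi(x)=x$ on $\S(\mu_\lambda)$ and $\phi(x)=0$ for $x\ge\psi_{mc}(\Lambda)$. Then (D) holds, $\varrho=\varrho_{\rm pca}$, and $K\ge m\theta/(\Lambda-1)$.
\end{prop}

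These results lead to the following comparisons.
\begin{itemize}
\item With $t_{2.5}$ entries, the leading directions of PCA, PPCA and GM-PCA are asymptotically orthogonal to $\gamma$, however large the fixed spike is. HM-PCA with $m\to\infty$ succeeds when $\lambda>1+\max\{\sqrt c,3c\}$.
\item Hung et al.\ (2025) found the harmonic mean to be the best of three means, using a second-order influence calculation. Under the condition of Theorem~\ref{thm.opt}(b), and as $\epsilon\to0$, it has the largest tolerance among all nondecreasing admissible $\phi$.
\item In Proposition~\ref{prop.redesc}, take $\Lambda=1+2\sqrt{mc}$ with $m$ large. Then $K>\sqrt m/2$, so any moment beyond the second suffices for a suitable fixed $m$. Unlike HM-PCA, this method has to be tuned to the noise level and to an upper bound on $\lambda$.
\end{itemize}

\section{Discussion}

Efficiency-loss free ordering-robustness is attainable when $p/n\to c$ and the spike is bounded. It requires a bounded aggregation function, and its extent is measured by the single number $K$. For monotone aggregation with fixed $m$, this number is less than $1+(\lambda-1)/c$, and HM-PCA reaches that value as $m\to\infty$.

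The results assume one spike, a white bulk, a known mean and independent entries. When $K$ is a positive integer, the range between $(T_K)$ and $(T_{K+1})$ is not decided, and for $K=m$ we have no necessary condition. For diverging $m$ we have treated only HM-PCA. The generalized spiked model would need a different calculation, because the matrices $\phi(\widehat S_l)$ are then no longer asymptotically free.

\section*{References}
\begin{description}\itemsep0pt
\item Aggarwal, A. (2019). Bulk universality for generalized Wigner matrices with few moments. {\it Probab. Theory Related Fields}, 173, 375--432.
\item Auffinger, A., Ben Arous, G. and P\'ech\'e, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 589--610.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. {\it J. Multivariate Anal.}, 97, 1382--1408.
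\item Belinschi, S., Bercovici, H., Capitaine, M. and F\'evrier, M. (2017). Outliers in the spectrum of large deformed unitarily invariant models. {\it Ann. Probab.}, 45, 3571--3625.
\item Biane, P. (1998). Processes with free increments. {\it Math. Z.}, 227, 143--174.
\item Bo\.zejko, M., Leinert, M. and Speicher, R. (1996). Convolution and limit theorems for conditionally free random variables. {\it Pacific J. Math.}, 175, 357--388.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\it Geom. Funct. Anal.}, 34. arXiv:2201.05142.
\item C\'ebron, G., Dahlqvist, A. and Gabriel, F. (2022). Freeness of type B and conditional freeness for random matrices. Preprint.
\item Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.
\item Collins, B. and Male, C. (2014). The strong asymptotic freeness of Haar and deterministic matrices. {\it Ann. Sci. \'Ec. Norm. Sup\'er.}, 47, 147--163.
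\item Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\it Comm. Math. Phys.}, 264, 773--795.
\item Han, Y. (2024). Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.
\item Hung, H. and Huang, S. Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. Preprint.
\item Hung, H., Jou, Z. Y., Huang, S. Y. and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.
\item Hung, H., Yeh, C. C. and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.
\item Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.
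\item Lodhia, A. (2021). Harmonic means of Wishart random matrices. {\it Random Matrices Theory Appl.}, 10.
\item Lodhia, A., Levin, K. and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. {\it Bernoulli}, 28, 2578--2605.
\item Noiry, N. (2021). Spectral measures of spiked random matrices. {\it J. Theoret. Probab.}, 34, 923--952.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statist. Sinica}, 17, 1617--1642.
\item Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. {\it Probab. Theory Related Fields}, 131, 261--309.
\item Tikhomirov, K. (2015). The limit of the smallest singular value of random matrices with i.i.d. entries. {\it Adv. Math.}, 284, 1--20.
\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it J. Multivariate Anal.}, 101, 2060--2077.
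\end{description}

\appendix
\section{Appendix}

\subsection{Notation and known results}

For matrices, $o(1)$ and $o_p(1)$ refer to the operator norm, and ``w.h.p.'' means with probability tending to one. The \emph{transform} of a measure $\nu$ is $\int(z-x)^{-1}\nu(dx)$. The spectral measure of a symmetric matrix $M$ at a unit vector $u$ is the measure with transform $u^\top(z-M)^{-1}u$. We write $C[0,\infty]$ for the continuous functions with a finite limit at infinity.

Since the observations are i.i.d., we may regard the partition as fixed. Put $n_0=n/m$ when $m$ is fixed, and $n_0=n$ when $m\to\infty$. Let $Y=[Z_1,\ldots,Z_n]/\sqrt{n_0}$, and let $G$ be a $p\times n$ matrix of independent $N(0,1/n_0)$ entries. On a matrix with $n$ columns, a subscript $l$ selects the columns of the $l$th subsample.

The transform $g$ of $F_y$ solves $yzg^2-(z+y-1)g+1=0$. Put $\zeta(z)=1-y+yzg(z)=z-1/g(z)$. Then
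\begin{equation}\label{stieltjes}
\int\frac{\mu_d(dx)}{z-x}=\frac{1}{z-d\,\zeta(z)},\qquad
\zeta(\psi_y(d))=\frac{\psi_y(d)}{d}\quad(d>1+\sqrt y).
\end{equation}
Indeed, the quadratic equation turns $1/(z-d\zeta)$ into $L_d(z)\{g(z)-(d-1)/(dy)\}$, and partial fractions give (\ref{mu}).

We use the following known facts.
\begin{itemize}
\item[(F1)] (Brailovskaya and van Handel, 2024, spectrum universality.) Let $M=M_0+\sum_iM_i$ be symmetric of size $D$, where $M_0$ is deterministic and the $M_i$ are independent and centered with $\|M_i\|\le r$. Let $M'$ be Gaussian with the same mean and covariance, under any coupling. Put
\[
\sigma^2=\|E(M-M_0)^2\|,\qquad \sigma_*^2=\sup_{\|u\|=\|v\|=1}E|\langle u,(M-M_0)v\rangle|^2 .
\]
With probability at least $1-De^{-t}$, the spectra of $M$ and $M'$ are within Hausdorff distance $C(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt)$, where $C$ is universal.

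We always take $t=\log^2n$, and have $D=O(n)$, $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $r=O(n^{-\delta})$ for some $\delta>0$. The distance is then $o(1)$, \emph{uniformly in $M_0$}.
\item[(F2)] (Tikhomirov, 2015.) Under (C1), for fixed $m$ and $y\ne1$, the smallest of the $\min(p,n_0)$ singular values of $Y_l$ tends to $|1-\sqrt y|$. As $\Sigma\succeq I$, the spectrum of $\widehat S_l$ lies within $o_p(1)$ of $\S(F_y)\cup[b_y,\infty)$. For $y=1$ this last statement is trivial.
\item[(F3)] Independent orthogonally invariant matrices with bounded norms and convergent spectral distributions are asymptotically free (Collins and \'Sniady, 2006). For polynomials in independent GOE matrices, and hence for sums of continuous functions of them, the extreme eigenvalues also converge to their free limits (Schultz, 2005).
\item[(F4)] (Subordination; Biane, 1998.) Let $x_1,\ldots,x_m$ be free, with a common compactly supported law whose transform is $a$. For large $\omega$ and $z=m\omega-(m-1)/a(\omega)$, the conditional expectation of $(z-\sum_ix_i)^{-1}$ given $x_l$ is $(\omega-x_l)^{-1}$.
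\item[(F5)] (Pringsheim's theorem.) The transform of a compactly supported positive measure cannot be continued analytically along the real axis through the right end of the support.
\end{itemize}

\subsection{Reduction to Gaussian matrices}

Call $\phi$ \emph{rational} if $\phi(x)=\beta_0+\sum_i\beta_i/(x+t_i)$, a finite sum with $t_i>0$ and $\beta_i\neq0$ for $i\ge1$. These functions are dense in $C[0,\infty]$, because a finite signed measure is determined by its transform. For any matrix $X$ with $p$ rows, put
\[
N_t(X)=\begin{pmatrix}tI&X\\X^\top&-I\end{pmatrix}.
\]
This matrix has no eigenvalue in $(-1,t)$ and has exactly $p$ positive eigenvalues. The upper left block of its inverse is $(XX^\top+t)^{-1}$.

\begin{lemma}\label{lem.cont}
Let $\phi\in C[0,\infty]$ and $X'=TX+W$. Then $\|\phi(X'X'^\top)-\phi(XX^\top)\|\to0$ as $\|T-I\|+\|W\|\to0$, uniformly in $X$ and in the dimensions.
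\end{lemma}

\begin{proof}
It suffices to treat $\phi(x)=1/(x+t)$. The effect of $W$ is controlled by the resolvent identity for $N_t$. For $T$, use
\[
(TXX^\top T^\top+t)^{-1}=T^{-\top}(XX^\top+tT^{-1}T^{-\top})^{-1}T^{-1}.\qedhere
\]
\end{proof}

Fix $\delta\in(0,1/2)$, and put $\tau=n^{1/2-\delta}$ and $\chi=1\{|\xi|>\tau\}$. Let $\xi'=\xi$ if $\chi=0$. If $\chi=1$, let $\xi'$ be an independent draw from the law of $\xi$ given $|\xi|\le\tau$. Then $\xi'$ is independent of $(\chi,\chi\xi)$. Let $\xi^\circ$ be $\xi'$ standardized to have mean zero and variance one.

Applying this to each entry of $Y$ gives a matrix $Y^\circ$. Its entries are i.i.d., are $O(n^{-\delta})$, and have the same mean and variance as those of $G$. By (F1), $\|Y^\circ\|$ is bounded w.h.p.

We view the nonzero entries of a $p\times n$ matrix as the edges of a bipartite graph on its rows and columns.

\begin{lemma}\label{lem.dec}
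Assume $(T_j)$ and take $\delta=1/(8j)$. There is a sequence $\varepsilon_n\to0$ such that the matrix $B$ with entries $Y_{ia}1\{|Y_{ia}|>\varepsilon_n\}$ has the following properties.
\begin{enumerate}
\item[(a)] $B$ is independent of $Y^\circ$, and $Y=Y^\circ+B+o_p(1)$.
\item[(b)] W.h.p., every connected component of $B$ has at most $j-1$ edges.
\item[(c)] $nP(B_{11}\ne0)\to0$. Hence $B$ has $o_p(n)$ nonzero rows and columns, and $\gamma$ has mass $o_p(1)$ on the nonzero rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon_n\ge\tau/\sqrt{n_0}$ tending to zero so slowly that $\pi_n=P(B_{11}\ne0)=o(n^{-1-1/j})$. This gives (c) and the independence. A connected graph with $j$ edges has at most $j+1$ vertices. The expected number of such subgraphs of $B$ is thus $O(n^{j+1}\pi_n^j)=o(1)$, which gives (b).

Next, $P(|\xi|>\tau)=O(n^{-1-1/(2j)})$. So w.h.p.\ every row and column has at most $2j$ resampled entries. Before standardization, the remainder in (a) is supported on these entries and is entrywise $O(\varepsilon_n)$. Its norm is therefore $O(j\varepsilon_n)$. Standardization changes the matrix by $o_p(1)$, because ${\rm var}(\xi')\to1$ and $|E\xi'|=O(\tau^{-1-2/j})=o(n^{-1/2})$.
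\end{proof}

The next lemma applies to two kinds of matrix functions:
\begin{itemize}
\item[(i)] $\A(Y)=\sum_{l=1}^m\phi(X_lX_l^\top)$ with $X=\Sigma^{1/2}(Y+B)$. Here $m$ is fixed, $\phi\in C[0,\infty]$, and $B$ is deterministic and of arbitrary size.
\item[(ii)] $\A(Y)=UU^\top$ with $U=\Sigma^{1/2}YT+U_0$. Here $T$ and $U_0$ are deterministic with bounded norms.
\end{itemize}

\begin{lemma}\label{lem.transfer}
\begin{enumerate}
\item[(a)] Let $A_0$ be deterministic and symmetric, and fix $z\in\mathbb{R}$ and $\eta>0$. Suppose that w.h.p.\ $A_0+\A(G)$ has exactly $q$ eigenvalues above $z$ and none within $\eta$ of $z$. Then w.h.p.\ $A_0+\A(Y^\circ)$ has exactly $q$ eigenvalues above $z$.
\item[(b)] Let $u$ be a deterministic unit vector. Suppose that the spectral measure of $\A(G)$ at $u$ converges in probability to a deterministic measure. Then that of $\A(Y^\circ)$ has the same limit. In case (i), so does that of $\A(Y)$, with no tail condition beyond (C1).
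\end{enumerate}
\end{lemma}

\begin{proof}
(a) In case (i) we may assume that $\phi$ is rational. To see this, approximate $\A$ uniformly within $\eta/4$ and apply the rational case at $z\pm\eta/2$. Put
\[
\mathcal{L}(Y)=\begin{pmatrix}A_0+m\beta_0-z&J^\top\\ J&\bigoplus_{l,i}\{-{\rm sgn}(\beta_i)N_{t_i}(X_l)\}\end{pmatrix},
\]
where the $(l,i)$ block of $J$ is $|\beta_i|^{1/2}[I_p,0]^\top$. In case (ii), put
\[
\mathcal{L}(Y)=\begin{pmatrix}A_0-z&U\\U^\top&-I\end{pmatrix}.
\]
In both cases $\mathcal{L}$ is affine in $Y$, and its Schur complement on the first block is $A_0+\A(Y)-z$. The second block has constant inertia and a bounded inverse. Hence the number of positive eigenvalues of $\mathcal{L}(Y)$ is a constant plus the number of eigenvalues of $A_0+\A(Y)$ above $z$. Also, $\|\mathcal{L}(G)^{-1}\|\le C$ w.h.p., with $C$ independent of $B$.

Let $G'$ be an independent copy of $G$, and put $Y^v=Y^\circ\cos v+G'\sin v$ for $v\in[0,\pi/2]$. Apply (F1) conditionally on $G'$. The Gaussian counterpart of $Y^v$ is $G\cos v+G'\sin v$, which has the law of $G$. So $\|\mathcal{L}(Y^v)^{-1}\|\le2C$ w.h.p.\ for each fixed $v$.

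The path $v\mapsto\mathcal{L}(Y^v)$ has a bounded Lipschitz constant w.h.p. A finite grid therefore shows that w.h.p.\ it is invertible throughout. Thus $\mathcal{L}(Y^\circ)$ and $\mathcal{L}(G')$ have the same inertia.

(b) For $z>\|\A\|$ and $t>0$, the matrix $\A+tuu^\top$ has an eigenvalue above $z$ exactly when $t\,u^\top(z-\A)^{-1}u>1$. Fix a large $z$, and take $1/t$ slightly above or slightly below the limiting transform at $z$. Part (a) applies with $A_0=tuu^\top$. It gives convergence of the transform for $\A(Y^\circ)$ at every large $z$, and hence convergence of the measure.

For the last claim, note that
\[
E(\xi\mid\xi')=P(\chi=0)(\xi'-E\xi'),\qquad {\rm var}(\xi\mid\xi')\le4E(\chi\xi^2)\to0 .
\]
So every vector $w$ that is a function of $Y^\circ$ satisfies
\[
E\{\|(Y-Y^\circ)w\|^2\mid Y^\circ\}\le o(1)(\|Y^\circ w\|^2+\|w\|^2).
\]
The same holds for the blocks $Y_l$ and their transposes. For rational $\phi$, $A_0=0$ and large $z$, both $\mathcal{L}(Y)^{-1}$ and $\mathcal{L}(Y^\circ)^{-1}$ are bounded. Apply the last bound to the blocks of $\mathcal{L}(Y^\circ)^{-1}(u^\top,0)^\top$. The resolvent identity gives
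\[
u^\top(z-\A(Y))^{-1}u-u^\top(z-\A(Y^\circ))^{-1}u\pto0 .
\]
Uniform approximation extends this to all $\phi\in C[0,\infty]$.
\end{proof}

A \emph{star} is a set of $k$ positions that lie in distinct subsamples and in one row $i$ with $\gamma_i^2\le2/p$. Given $u>\eta>0$, a star is \emph{occupied} if the absolute values of its entries in $Y$ all lie in $[u-\eta,u+\eta]$.

\begin{lemma}\label{lem.star}
Let $k\le m$. Let $\mathcal{E}_n$ be events whose conditional probability, given that a specified star is occupied, tends to one uniformly over the stars. If $(T_k)$ fails, then $\limsup P(\mathcal{E}_n)>0$. If $\xi$ has tail index $\alpha<2+2/k$, then $P(\mathcal{E}_n)\to1$.
\end{lemma}

\begin{proof}
If $(T_k)$ fails, then $\limsup_t t^{2+2/k}P(t<|\xi|\le(1+\eta')t)>0$ for every $\eta'>0$. Otherwise, summing over geometric intervals would give $(T_k)$. So along a subsequence of $n$, an entry falls in the given range with probability at least $\pi_n=\kappa n^{-1-1/k}$, for some $\kappa>0$. Under tail index $\alpha<2+2/k$, this holds for every $\kappa$ and all large $n$.

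By independent thinning, mark entries in this range so that each position is marked with probability exactly $\pi_n$. Let $W$ count the fully marked stars. There are of order $n^{k+1}$ stars, so $EW$ is of order $\kappa^k$. Treating pairs in different rows and pairs in the same row separately gives
\[
EW^2\le(EW)^2+(1+n\pi_n)^kEW .
\]
By hypothesis, $E(W1_{\mathcal{E}_n})=(1-o(1))EW$. The Cauchy--Schwarz inequality now gives $P(\mathcal{E}_n)\ge EW/(1+EW)-o(1)$.
\end{proof}

\subsection{The Gaussian calculation}

Consider case (i) with $\gamma^\top B=0$. Let $\V$ be a subspace of dimension $o(n)$ and even codimension that contains $\gamma$ and the range of $B$. Let the columns of $V$ be an orthonormal basis of $\V$, and put
\[
\Delta_l=V^\top(\Sigma+B_lB_l^\top)V\succeq I .
\]
We write $s_{\Delta}(\omega)$ for the function $d\mapsto s_d(\omega)$ applied to the matrix $\Delta$.

\begin{lemma}\label{lem.gauss}
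Let $\omega>\sup\phi$ satisfy $z'(\omega)>0$, and put $z=z(\omega)$. There is $\eta>0$ such that w.h.p.\ the compression of $\A(G)$ to $\V^\perp$ is at most $z-\eta$. The Schur complement of $z-\A(G)$ on $\V$ equals
\begin{equation}\label{schur}
\frac{1}{a_1(\omega)}\Big\{I-\sum_{l=1}^ms_{\Delta_l}(\omega)\Big\}+o_p(1).
\end{equation}
No bound on $\|B\|$ is required.
\end{lemma}

\begin{proof}
\emph{Step 1: one subsample.} We claim that for $f\in C[0,\infty]$,
\begin{equation}\label{one}
V^\top f(X_lX_l^\top)V=\widetilde f(\Delta_l)+o_p(1),\qquad \widetilde f(d)=\int f\,d\mu_d .
\end{equation}
Write $V^\top X_l=\Delta_l^{1/2}Q$. The matrix $B_l^\top V\Delta_l^{-1/2}$ is a contraction with $o(n)$ columns, so its product with $V^\top G_l$ is $o_p(1)$. Also $V^\top G_lG_l^\top V=I+o_p(1)$. Hence $QQ^\top=I+o_p(1)$.

The component $G_\perp$ of $X_l$ in $\V^\perp$ is Gaussian and independent of $Q$. The Schur complement formula gives
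\[
V^\top(X_lX_l^\top+t)^{-1}V=\big[t+\Delta_l^{1/2}Q\{t(G_\perp^\top G_\perp+t)^{-1}\}Q^\top\Delta_l^{1/2}\big]^{-1}.
\]
The matrix in braces is bounded and orthogonally invariant. Its normalized trace tends to $\zeta(-t)>0$. By concentration on the sphere and a net of size $e^{o(n)}$, its compression to the row space of $Q$ is $\zeta(-t)I+o_p(1)$.

The right side therefore lies between the two matrices $[t+\{\zeta(-t)\pm o_p(1)\}\Delta_l]^{-1}$. These differ by $o_p(1)$, uniformly in $\Delta_l$. With (\ref{stieltjes}), this proves (\ref{one}) for $f(x)=1/(x+t)$. The general case follows by density.

Now decompose along $\V\oplus\V^\perp$:
\[
\phi(X_lX_l^\top)=\begin{pmatrix}P_l&W_l^\top\\W_l&C_l\end{pmatrix},\qquad C=\sum_lC_l .
\]
These $m$ matrices are independent, and each is invariant in law under the orthogonal group of $\V^\perp$. By interlacing, the spectral distribution of $C_l$ tends to the image $\nu$ of $F_y$ under $\phi$. The transform of $\nu$ is $a_1$.

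\emph{Step 2: the bound on $C$.} We use a coupling from Collins and Male (2014). Take independent GOE matrices $H_l$ with the same ordered eigenvectors as the $C_l$. For each $\eta'>0$, there is a continuous nondecreasing $f\le\sup\phi+\eta'$ such that $C_l\preceq f(H_l)$ w.h.p., and such that the limit law $\nu_f$ of $f(H_l)$ tends to $\nu$ as $\eta'\to0$. For example, take
\[
f(x)=\eta'+\frac1{\eta'}\int_{\eta'}^{2\eta'}q_\nu(F_{\rm sc}(x)+v)\,dv .
\]
Here $F_{\rm sc}$ is the semicircle distribution function, and $q_\nu$ is the quantile function of $\nu$, extended by $\sup\phi$ on $[1,\infty)$.

Choose $\omega'\in(\sup\phi,\omega)$ with $z'(\omega')>0$. Let $z_f$ be the analogue of the function $z(\cdot)$ for $\nu_f$. For small $\eta'$, we have $z_f'(\omega')>0$ and $z_f(\omega')<z$. By convexity, $z_f'>0$ on $[\omega',\infty)$. By (F4), the transform of the $m$-fold free convolution of $\nu_f$ continues analytically along $[z_f(\omega'),\infty)$. By (F5), its support lies below $z_f(\omega')$. Now (F3) gives $C\preceq z-\eta$ w.h.p.

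\emph{Step 3: the cross terms.} We claim that
\begin{equation}\label{cross}
W_l^\top(z-C)^{-1}W_{l'}=1\{l=l'\}\,W_l^\top(\omega-C_l)^{-1}W_l+o_p(1).
\end{equation}
By Step 2, both sides are w.h.p.\ bounded analytic functions of $\omega$ on a fixed complex neighborhood of any compact interval that starts at the given $\omega$. By Vitali's theorem, applied to bilinear forms along subsequences, it suffices to prove (\ref{cross}) for large $\omega$.

Replace $(W_l,C_l)$ by $(O_lW_l,O_lC_lO_l^\top)$, with independent Haar matrices $O_l\in SO(\V^\perp)$, and condition on the original matrices. A bilinear form of the left side of (\ref{cross}) in unit vectors is a Lipschitz function of the $O_l$, with bounded constant for the Frobenius norm. By concentration on $SO(\V^\perp)$, a fixed deviation from its mean has probability exponentially small in $n$. A net of size $e^{o(n)}$ shows that the left side equals its mean plus $o_p(1)$. For $l\ne l'$ the mean is zero, by the symmetry $O_l\mapsto-O_l$.

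For $l=l'$ the mean is $W_l^\top(E\Gamma)W_l$, where $\Gamma=(z-C_l-H)^{-1}$ and $H$ is the orthogonally invariant sum of the other $m-1$ terms. By sign symmetry, $E\Gamma$ is diagonal in an eigenbasis of $C_l$. Let $e$ be any vector of this basis, with eigenvalue $t$. It remains to show that $(e^\top\Gamma e)^{-1}+t\pto\omega$.

By the Schur complement formula, this quantity does not change when the eigenvalue attached to $e$ is changed. After an arbitrarily small change of $C_l$ in norm, some eigenvalue $t'$ has multiplicity of order $n$. Move the eigenvalue of $e$ to $t'$. By symmetry, $E(e^\top\Gamma e)$ is then the average of the diagonal of $E\Gamma$ over that eigenspace. By (F3) and (F4), this average tends to $1/(\omega-t')$, up to an error that vanishes with the size of the change. Concentration of $e^\top\Gamma e$ completes the proof of (\ref{cross}).

\emph{Step 4.} By (\ref{cross}), the Schur complement of $z-\A(G)$ equals, up to $o_p(1)$,
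\[
z-\sum_l\{P_l+W_l^\top(\omega-C_l)^{-1}W_l\}
=z-m\omega+\sum_l\big[V^\top\{\omega-\phi(X_lX_l^\top)\}^{-1}V\big]^{-1}.
\]
Apply (\ref{one}) with $f=1/(\omega-\phi)$, and use $z-m\omega=-(m-1)/a_1(\omega)$. This gives (\ref{schur}).
\end{proof}

For large $z$, the inverse of the Schur complement is $V^\top(z-\A(G))^{-1}V$. Each $\Delta_l$ acts as $\lambda$ in the direction $\gamma$. Hence the spectral measure of $\A(G)$ at $\gamma$ converges to a measure $\nu_\gamma$ whose transform at $z(\omega)$ is $1/R(\omega)$. Under (D), $R$ has a simple zero at $\omega_*$ and is increasing on $(\omega_*-\eta,\infty)$ for some $\eta>0$. By (F5), applied to $\nu_\gamma$ and then to $\nu_\gamma-\varrho\delta_{z_*}$,
\begin{equation}\label{atom}
\nu_\gamma=\varrho\,\delta_{z_*}\quad\text{on }(z_*-\eta',\infty),\text{ for some }\eta'>0 .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm.main} and Proposition~\ref{prop.ppca}}

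\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
We first reduce to the case $\phi\in C[0,\infty]$ with $\sup\phi<\omega_*$.

Suppose that $j\ge2$, so that $K>1$. Then $\phi^*<\omega_*$. Indeed, if $\phi^*=\omega_*$, the atom in (\ref{mu}) would make $\sup_da_d(\omega_*)$ infinite, giving $K=1$. By (F2), replacing $\phi$ by $\min(\phi,\phi^*)$ changes $\widehat A$ by $o_p(1)$.

Suppose that $j=1$. Then $B=0$ w.h.p.\ in Lemma~\ref{lem.dec}. By (F1), (F2) and the Gaussian spiked model, the spectrum of $\widehat S_l$ lies within $o_p(1)$ of $\S(\mu_\lambda)$. So we may replace $\phi$ by $\min(\phi,\max_{\S(\mu_\lambda)}\phi)$. Neither replacement affects $\omega_*$, $z_*$ or $\varrho$.

Take $B$ from Lemma~\ref{lem.dec} and condition on it. Set $\gamma$ to zero on the nonzero rows of $B$ and renormalize it. By Lemmas~\ref{lem.cont} and~\ref{lem.dec}, $\widehat A=\A(Y^\circ)+o_p(1)$, where $\A$ is of kind (i) and $\gamma^\top B=0$. Let $\V$ be spanned by $\gamma$ and the coordinate vectors of the nonzero rows, with one more direction if parity requires it.

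The matrix in braces in (\ref{schur}) is block diagonal.
\begin{itemize}
\item Its block at $\gamma$ is $1-ms_\lambda(\omega)$. This changes sign from negative to positive at $\omega_*$.
\item Its block at the extra direction is $1$.
\item It has one block for each component of $B$. On that block, $\Delta_l=I$ for all but at most $j-1$ values of $l$. The block is therefore at least $1-(j-1)\sup_ds_d(\omega)$.
\end{itemize}
The last blocks occur only when $j\ge2$. Then $j-1<K$, so their lower bound is positive at $\omega_*$. It remains positive nearby, because $\omega_*>\sup\phi$ makes the functions $s_d$ equicontinuous there.

By Lemma~\ref{lem.gauss}, the number of eigenvalues of $\A(G)$ above $z(\omega)$ equals the number of negative eigenvalues of the Schur complement. For every small $\eta>0$, there is thus w.h.p.\ exactly one eigenvalue above $z(\omega_*-\eta)$ and none above $z(\omega_*+\eta)$. The resolvent is bounded at both points. Lemma~\ref{lem.transfer}(a) transfers these counts to $\A(Y^\circ)$, which proves the statements on eigenvalues.

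By Lemma~\ref{lem.transfer}(b), the spectral measure of $\widehat A$ at $\gamma$ tends to $\nu_\gamma$. Only one eigenvalue lies near $z_*$, so (\ref{atom}) gives $(\gamma^\top\widehat\gamma)^2\pto\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b) for bounded $\phi$]
For each $d$, the function $s_d$ is continuous on $[\omega_*,\infty)$ and tends to zero at infinity. We claim that there are $d>1$ and $\omega>\omega_*$ with $k\,s_d(\omega)\ge1$.

If $K>0$, this follows from $k>K$ and continuity. If $K=0$, then $k=1$ and $\phi(x)>\omega_*$ for some $x>b_y$. Choose $d>1+\sqrt y$ with $\psi_y(d)=x$. Then $s_d=1$ on $[\omega_*,\phi(x)]$, which proves the claim.

Let $\omega_1>\omega_*$ be the largest solution of $k\,s_d(\omega)=1$, and put $z_1=z(\omega_1)>z_*$. Fix a star in row $i$. Let $B$ have entries $\pm\sqrt{d-1}$ on the star and zeros elsewhere. By Lemma~\ref{lem.cont}, we may assume that $\gamma_i=0$.

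By Lemmas~\ref{lem.gauss} and~\ref{lem.transfer}(b), the spectral measure of $\A(Y)$ at the $i$th coordinate vector converges. The transform of its limit at $z(\omega)$ is
\[
\frac{a_1(\omega)}{1-k\,s_d(\omega)} .
\]
This function is analytic for $\omega>\omega_1$ and is unbounded as $\omega\downarrow\omega_1$. So the support of the limit reaches at least $z_1$, and $\lambda_{\max}(\A(Y))\ge z_1-o_p(1)$.

Now condition on the star being occupied, with $u=\sqrt{d-1}$ and a small $\eta$. Resampling its $k$ entries shows that each block of the data matrix is within $\eta+o_p(1)$ of $Y_l+B_l$, for an unconditioned $Y$ and a suitable choice of signs. Put $z_2=(z_*+z_1)/2$. For small $\eta$, Lemma~\ref{lem.cont} shows that the event $\mathcal{E}_n=\{\lambda_{\max}(\widehat A)>z_2\}$ satisfies the hypothesis of Lemma~\ref{lem.star}. Note that $k\le m$, because $K<m$.

On $\mathcal{E}_n$, the squared overlap $(\gamma^\top\widehat\gamma)^2$ is at most the mass of $[z_2,\infty)$ under the spectral measure of $\widehat A$ at $\gamma$. This mass tends to zero in probability, by Lemma~\ref{lem.transfer}(b) with $B=0$ and by (\ref{atom}). Both claims now follow from Lemma~\ref{lem.star}.
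\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b) for unbounded $\phi$, and of Proposition~\ref{prop.ppca}]
Here $k=1$. Since $\|\widehat S_1\|$ is at least the square of any entry of $Y_1$, failure of $(T_1)$ gives $\limsup P(\|\widehat S_1\|>M)>0$ for every $M$. Under tail index $\alpha<4$, this probability tends to one.

The variables $(u^\top Z)^2$ with $\|u\|=1$ are uniformly integrable. To see this, split $\xi$ into a bounded centered part and a part of small variance. Hence $u^\top\widehat S_lu-u^\top\Sigma u\pto0$ for every unit vector $u$ that is independent of $\widehat S_l$.

For unbounded $\phi$, add a constant so that $0\le\phi(x)\le C(1+x)$. Then
\[
(\gamma^\top\widehat\gamma)^2\,\phi(\|\widehat S_1\|)\le\gamma^\top\widehat A\gamma\le Cm(1+\lambda)+o_p(1).
\]
Since $\phi(x)\to\infty$, this proves the claims for $\phi$-PCA.

For PPCA, let $\widehat\lambda$ be the largest singular value and $\widehat u$ its left singular vector. Testing $\widehat S_2^{1/2}\widehat S_1^{1/2}$ on the leading eigenvector of $\widehat S_1$ gives $\widehat\lambda^2\ge(1-o_p(1))\|\widehat S_1\|$. On the other hand,
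\[
\widehat\lambda\,|\gamma^\top\widehat u|\le\|\widehat S_2^{1/2}\widehat S_1^{1/2}\gamma\|\le\lambda+o_p(1).
\]
This proves the claims for $\widehat u$. The right singular vector is treated in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.div}}

In this subsection $n_0=n$, and $\zeta$ and $\mu_\lambda$ are taken with $y=c$. The moment assumption implies $(T_J)$ for some $J$. For part (a), take $J=j$. Take $B$ from Lemma~\ref{lem.dec} with index $J$, and condition on it. Let $\V$, with orthonormal basis $V$, be spanned by $\gamma$ and the coordinate vectors of the nonzero rows of $B$.

\emph{Step 1: reduction to kind (ii).} Put $X=\Sigma^{1/2}Y$, and let $n_l=o(n)$ be the subsample sizes. Then
\[
\widehat A=\sum_lX_l(X_l^\top X_l+\epsilon n_l/n)^{-1}X_l^\top .
\]
We claim that
\begin{equation}\label{gram}
\max_l\|Y_l^{\circ\top}Y^\circ_l-cI\|\pto0,\qquad \max_l\|V^\top Y_l^\circ\|\pto0 .
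\end{equation}
Both statements hold for $G$, by the usual bounds on Gaussian singular values. To transfer them, apply (F1), with a union bound over $l$, to the symmetric dilation of $V^\top Y_l^\circ$ and to
\[
\begin{pmatrix}I&Y_l^\circ\\Y_l^{\circ\top}&0\end{pmatrix}.
\]
The nonpositive eigenvalues of this matrix are $(1-\sqrt{1+4x})/2$, where $x$ runs over the eigenvalues of $Y_l^{\circ\top}Y_l^\circ$. This proves (\ref{gram}).

Put $N_l=(I+B_l^\top B_l/c)^{-1}$ and $N=\bigoplus_lN_l$. The matrix $B_lN_l^{1/2}$ has norm at most $\sqrt c$, and it is supported on rows where $\gamma$ has mass $o(1)$. So (\ref{gram}) gives, uniformly in $l$,
\[
N_l^{1/2}(X_l^\top X_l+\epsilon n_l/n)N_l^{1/2}=cI+o_p(1).
\]
Each component of $B$ meets at most $J-1$ subsamples, so $\|BN^{1/2}\|^2\le(J-1)c$. It follows that
\[
c\widehat A=UU^\top+o_p(1),\qquad U=\Sigma^{1/2}(Y^\circ+B)N^{1/2}.
\]
This is of kind (ii). As before, we may assume that $\gamma$ vanishes on the nonzero rows of $B$.

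\emph{Step 2: the Gaussian model.} Replace $Y^\circ$ by $G$, and fix $z>b_c$. Let $G_\perp$ be the component of $G$ in $\V^\perp$, and put $X_\V=V^\top\Sigma^{1/2}(G+B)$. Since $N\preceq I$, the compression of $UU^\top$ to $\V^\perp$ is at most $b_c+o_p(1)$. The Schur complement of $z-UU^\top$ on $\V$ is
\[
z-X_\V\big(N^{-1}-G_\perp^\top G_\perp/z\big)^{-1}X_\V^\top .
\]
Let $\mathcal{C}\subset\mathbb{R}^n$ be spanned by the rows of $V^\top G$ and the coordinate vectors of the nonzero columns of $B$. This space has dimension $o(n)$, is independent of $G_\perp$, and supports $N^{-1}-I$.

As in Step 1 of Lemma~\ref{lem.gauss}, the compression of $(I-G_\perp^\top G_\perp/z)^{-1}$ to $\mathcal{C}$ is $\zeta I+o_p(1)$, where $\zeta=\zeta(z)>0$. Hence the compression of $(N^{-1}-G_\perp^\top G_\perp/z)^{-1}$ is $\{N^{-1}-I+\zeta^{-1}+o_p(1)\}^{-1}$. Also $V^\top GG^\top V=I+o_p(1)$, and $V^\top G$ is $o_p(1)$ on the nonzero columns of $B$. The Schur complement therefore equals
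\begin{equation}\label{schur2}
V^\top\Big\{z-\zeta\Sigma-\sum_lB_l\big(\zeta^{-1}+B_l^\top B_l/c\big)^{-1}B_l^\top\Big\}V+o_p(1).
\end{equation}

\emph{Step 3: conclusion.} The block of (\ref{schur2}) at $\gamma$ is $z-\lambda\zeta(z)$. By (\ref{stieltjes}) and Lemma~\ref{lem.transfer}(b), the spectral measure of $c\widehat A$ at $\gamma$ tends to $\mu_\lambda$. The highest point of $\S(\mu_\lambda)$ is an isolated atom of mass $\varrho_{\rm pca}$ at $\psi_c(\lambda)$. At that point, $z-\lambda\zeta(z)$ changes sign from negative to positive, and $z-\zeta(z)=\theta+c=Kc$.

Each term of the sum in (\ref{schur2}) is at most $cI$. Under $(T_j)$, the block of each component of $B$ is thus at least $z-\zeta(z)-(j-1)c$. This is positive near $\psi_c(\lambda)$, because $j-1<K$. Part (a) follows from Lemma~\ref{lem.transfer}, exactly as for fixed $m$.

For part (b), suppose that some component of $B$ is an occupied star. Its block in (\ref{schur2}) is a scalar, and this scalar is at most
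\[
z-\zeta-\frac{k(u-\eta)^2}{\zeta^{-1}+(u-\eta)^2/c}.
\]
Since $k>K$, we can choose $u$ large and $z>\psi_c(\lambda)$ so that this is negative. Then $\|U\|^2>z$ w.h.p.\ in the Gaussian model. By (F1), applied to the dilation of $U$, we get $\lambda_{\max}(c\widehat A)\ge z-o_p(1)$. As $\mu_\lambda$ has no mass above $\psi_c(\lambda)$, it follows that $\gamma^\top\widehat\gamma=o_p(1)$.

Given that a star is occupied, Lemma~\ref{lem.dec}(c) shows that w.h.p.\ it is a whole component of $B$. Lemma~\ref{lem.star} completes the proof. \qed

\subsection{Proofs for Section 3}

Here $y=mc$ again, and we write $\mu(f)=\int f\,d\mu$.

\begin{proof}[Proof of Theorem~\ref{thm.opt}]
(a) The inequalities $1<K_m<\min\{m,1+\theta/c\}$ are immediate. If $\omega_*\le\phi^*$, then $K\le1$. So suppose that $\omega_*>\phi^*=\phi(\infty)$. Put $h=1/(\omega_*-\phi)$ and $f=1-h/h(\infty)\ge0$.

We have $a_d\le h(\infty)$. Also $a_d\to h(\infty)$ as $d\to\infty$, since $w_d\to1$ and $\psi_y(d)\to\infty$. Hence $1/K=\mu_1(f)$. The equation $ms_\lambda(\omega_*)=1$ can be written as
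\[
1=m\,\mu_1(f)-(m-1)\,\mu_\lambda(f).
\]
By (\ref{mu}), $\mu_\lambda\ge L_\lambda(0)\mu_1$, where $L_\lambda(0)=y/(\theta+y)$. Therefore
\begin{equation}\label{bound}
1\le\Big\{m-\frac{(m-1)y}{\theta+y}\Big\}\mu_1(f)=\frac{K_m}{K}.
\end{equation}

(b) The hypothesis forces $y>1$. As $\epsilon\to0$, the function $x/(x+\epsilon)$ converges to $\phi_0=1\{x>0\}$ uniformly on $\S(F_y)\cup[b_y,\infty)$. The masses of $\mu_1$ and $\mu_\lambda$ at zero are $(y-1)/y$ and $(y-1)/(\theta+y)$. Direct calculation for $\phi_0$ gives
\[
\omega_*=\frac{(y-1)(\theta+c)}{c(\theta+y)},\qquad
z'(\omega_*)=1-\frac{(\theta+y)^2}{(m-1)(y-1)\theta^2}>0 .
\]
It remains to check that $\omega_*>1$, which is equivalent to $\theta(y-1-c)>c$. Put $v^2=(m-1)(y-1)$ with $v>0$. The hypothesis says that $\theta(v-1)>y$. Hence $m\theta(y-1-c)=\theta(v^2-1)>y=mc$, as needed.

For $\phi_0$, the function $f$ vanishes away from zero, so (\ref{bound}) is an equality. The zero of $R$ at $\omega_*$ is simple. Near it, the functions $a_d$ and their derivatives converge as $\epsilon\to0$, uniformly in $d$. So (D) holds for small $\epsilon$, and $K\to K_m$.
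\end{proof}

For the last two proofs we record the case $\phi(x)=x$. Put $\omega=\psi_y(1+mt)$ with $t$ near $\theta>\sqrt c$. By (\ref{stieltjes}), for $d<1+mt$,
\begin{equation}\label{linear}
s_d(\omega)=\frac{d-1}{mt},\qquad z(\omega)=m\psi_c(1+t),\qquad R(\omega)=m(t-\theta)\Big(1+\frac ct\Big).
\end{equation}
So (D) holds at $\omega_0=\psi_y(1+m\theta)$, and $\varrho=\varrho_{\rm pca}$.

\begin{proof}[Proof of Theorem~\ref{thm.eff}]
Let $h$ be the multiple of $1/(\omega_*-\phi)$ with $\mu_1(h)=1$. Then $\mu_\lambda(h)=a$, where $a=m/(m-1)$. At $\omega_*$,
\[
z'=m-(m-1)\mu_1(h^2),\qquad R'-z'=m\{\mu_\lambda(h^2)/a^2-1\}.
\]
Put $\kappa=1/\varrho_{\rm pca}-1=\lambda c/(\theta^2-c)$, and define the positive measure
\[
\bar\mu=(m/a^2)\mu_\lambda+\kappa(m-1)\mu_1 .
\]
The inequality $\varrho\le\varrho_{\rm pca}$ is equivalent to $\bar\mu(h^2)\ge m(1+\kappa)$. By (\ref{linear}), equality holds for the function $h_0\propto1/(\omega_0-x)$ that belongs to $\phi(x)=x$.

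The function $1/L_\lambda$ is affine and vanishes at $\psi_y(\lambda)$, so $\mu_1=\mu_\lambda/L_\lambda$. Moreover,
\[
\frac{1}{L_\lambda(\omega_0)}=-\frac{(m-1)(\theta^2-c)}{m\lambda c}.
\]
Hence the density of $\bar\mu$ with respect to $\mu_\lambda$ is affine and vanishes at $\omega_0$. It follows that $h_0\bar\mu$ is a multiple of $\mu_\lambda$. Since $\mu_\lambda(h-h_0)=0$,
\[
\bar\mu(h^2)=\bar\mu(h_0^2)+\bar\mu\{(h-h_0)^2\}.
\]
This proves the inequality. Equality means that $h=h_0$ on $\S(\mu_\lambda)$, that is, $\phi$ is increasing and affine there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.redesc}]
Since $\phi(x)=x$ on $\S(\mu_\lambda)$, (\ref{linear}) gives (D) with $\omega_*=\omega_0$ and $\varrho=\varrho_{\rm pca}$. Also $\phi^*\le\psi_y(\Lambda)<\omega_0$.

For $d\le\Lambda$, the bound $\phi(x)\le x$ and (\ref{linear}) give $s_d(\omega_0)\le(\Lambda-1)/(m\theta)$. For $d\ge\Lambda$, the function $\phi$ vanishes at $\psi_y(d)$, so
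\[
a_d(\omega_0)=\frac1{\omega_0}+\int\Big(\frac1{\omega_0-x}-\frac1{\omega_0}\Big)L_d(x)\,F_y(dx).
\]
On $\S(F_y)$ we have $x\le b_y<d^2$, and so $L_d(x)$ decreases in $d$. Hence $s_d(\omega_0)\le s_\Lambda(\omega_0)$ for $d\ge\Lambda$. Thus $K\ge m\theta/(\Lambda-1)$.
\end{proof}

\end{document}
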